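\documentclass[11pt]{article}
\usepackage{algorithm,algorithmic}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\cost}{\operatorname{cost}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\LP}{\mathrm{LP}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}

\title{Tight Bounds for Learning-Augmented Graph $k$-Clustering}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Predicted labels make nearly optimal clustering possible in polynomial time. For general metrics and a predictor with label error rate $\alpha$, Fan and Shin (COLT 2025) obtained the ratios $1+4\alpha/(1-2\alpha)$ for $k$-median and $1+45\sqrt{\alpha}$ for $k$-means. In this paper, we determine the best possible dependence on $\alpha$, including the leading constant. We give a deterministic polynomial-time algorithm with ratio $1+2\alpha/(1-2\alpha)$ for $k$-median and $1+\sqrt{2\alpha/e}+O(\alpha)$ for $k$-means. More generally, for the sum of $q$-th powers of distances, where $q\ge1$ is any fixed integer, the ratio is $1+\kappa_q\alpha^{1/q}+O(\alpha^{2/q})$ with an explicit constant $\kappa_q$. We also prove that the ratio $1+\kappa_q\alpha^{1/q}-O(\alpha^{2/q})$ is NP-hard to achieve, even with access to every predicted label. In particular, the $1+O(\alpha)$ guarantee known for Euclidean $k$-means does not extend to graphs unless $\mathrm{P}=\mathrm{NP}$.
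\end{abstract}

\section{Introduction}

The $k$-median and $k$-means problems ask for $k$ centers that minimize the sum of distances, or of squared distances, from the data points to their nearest centers. In general metrics, both have constant-factor approximations. For $k$-median, \citet{CGLSS25} obtained the factor $2+\varepsilon$, and a recent preprint \citep{OpenAI26} gives $1+2/e+\varepsilon$. When the candidate centers are part of the input, it is NP-hard to beat $1+2/e$ for $k$-median and $1+8/e$ for $k$-means \citep{GK99,JMS02}. Smaller constant-factor barriers are known when every point is a candidate center; see \citet{AL24}.

\emph{Learning-augmented clustering} avoids these barriers by giving the algorithm a predicted label for each point. In the model of \citet{EFSWZ22}, every label has precision and recall at least $1-\alpha$. They obtained a $(1+O(\alpha))$-approximation for Euclidean $k$-means with sufficiently large clusters. \citet{GLNS22} studied related noise models, and showed that adversarial errors which are not controlled within each cluster leave the problem as hard as before. \citet{NCN23} removed the size assumption and obtained $1+O(\alpha)$ for both Euclidean objectives. \citet{HFHZXW25} and \citet{CSMD26} developed sampling-based algorithms, reaching $1+\frac{(6+\varepsilon)\alpha-4\alpha^2}{(1-\alpha)(1-2\alpha)}$ for Euclidean $k$-median.

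The work closest to ours is that of \citet{FS25}, who brought the model to graph metrics. Their main theorem is a $(1+O(\alpha^{1/q}))$-approximation for $q=1$ ($k$-median) and $q=2$ ($k$-means). To our knowledge, these are the best guarantees for general metrics. They leave two questions open:
\begin{enumerate}
\item Is the loss of $\sqrt\alpha$ for $k$-means unavoidable, when the Euclidean loss is only $O(\alpha)$? The lower bounds of \citet{EFSWZ22} and \citet{FS25} concern algorithms that read few labels, so they do not decide this.
\item What is the best ratio that a polynomial-time algorithm can extract from an accurate predictor?
\end{enumerate}

We answer the first question, and we answer the second up to lower-order terms. Define
\[
\kappa_1=2,\qquad \kappa_q=2\left(\frac{(q-1)^2}{eq}\right)^{1-1/q}\quad(q\ge2),
\]
so that $\kappa_2=\sqrt{2/e}<0.858$. Our contributions are as follows.
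\begin{enumerate}
\item \textbf{Better Approximation Ratios.} For every integer $q\ge1$ we achieve $1+\kappa_q\alpha^{1/q}+O(\alpha^{2/q})$ (Theorem~\ref{thm:main}). The algorithm is deterministic, does not need to know $\alpha$, and makes no assumption on cluster sizes.
\item \textbf{Matching Hardness.} Unless $\mathrm P=\mathrm{NP}$, neither the exponent $1/q$ nor the constant $\kappa_q$ can be improved, however many labels are read (Theorem~\ref{thm:hard}).
\end{enumerate}

\begin{center}
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{c|c|c|c}
 & \citet{FS25} & Theorem~\ref{thm:main} & NP-hard below (small $\alpha$)\\ \hline
$q=1$ & $1+\frac{4\alpha}{1-2\alpha}$ & $1+\frac{2\alpha}{1-2\alpha}$ & $1+2\alpha(1-2\alpha)$\\
$q=2$ & $1+45\sqrt\alpha$ \ ($\alpha<\frac18$) & $1+\sqrt{2\alpha/e}+O(\alpha)$ & $1+\sqrt{2\alpha/e}-O(\alpha)$\\
$q\ge3$ & not covered & $1+\kappa_q\alpha^{1/q}+O(\alpha^{2/q})$ & $1+\kappa_q\alpha^{1/q}-O(\alpha^{2/q})$
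\end{tabular}
\end{center}

The bounds match as $\alpha\to0$. We do not determine the second-order term, and for $\alpha$ near $1/2$ the algorithms without predictions give better ratios.

\subsection*{High-level Idea}

Consider $k$-means on a cluster of total mass $1$. In a general metric, most of the cluster can be at distance $1$ from each of several centers that are at distance $2$ from one another. The right choice among them is then decided by a few remote points. If these have mass $\alpha$ and lie at distance $R$, a wrong choice adds about $4\alpha R$ to a cost of about $1+\alpha R^2$. For $R=\alpha^{-1/2}$ the relative loss is $2\sqrt\alpha$. The predictor may mislabel all the remote points, so they are invisible to an algorithm that treats each predicted cluster separately.

We choose all the centers together. A linear program gives each label a distribution over centers and assigns points fractionally, subject to the promised precision and recall. We then draw one center per label. If a fraction $u$ of a point is assigned outside its predicted label, the draw fails to serve it with probability at most $ue^{-u}$. In that case the point uses another center of one of its labels. The detour is short, because any two centers of a label serve mostly the same points. Points of this kind have mass at most $\alpha/u$, so in the example the relative loss is about
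\[
\frac{(\alpha/u)\cdot ue^{-u}\cdot 4R}{1+(\alpha/u)R^2}\le 2\sqrt{\alpha u}\,e^{-u}\le\sqrt{2\alpha/e}.
\]
Section~\ref{sec:alg} proves this bound for arbitrary instances. Equality holds at $u=1/2$, which tells us what a hard instance should look like: the predictor is right on half of the remote points, and each of the others could belong to any of many clusters. Section~\ref{sec:hard} builds such an instance.

\section{Preliminary}

\subsection{Problem Definition}

Let $G=(V,E)$ be a connected graph on $n$ vertices with positive rational edge weights, and let $d$ be its shortest-path metric. Every finite rational metric arises in this way. For a fixed integer $q\ge1$, the \emph{$k$-clustering problem} asks for a set $C\subseteq V$ of at most $k$ centers minimizing
\[
\cost(G,C)=\sum_{x\in V}d(x,C)^q,\qquad d(x,C)=\min_{c\in C}d(x,c).
\]
The minimum is denoted by $\OPT$.

\subsection*{Useful Notations}
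\begin{itemize}
\item $[k]=\{1,\dots,k\}$, and $\one[\cdot]$ is the indicator of an event.
\item $\theta=1-1/q$. For $q\ge2$ we have $\theta\ge1/2$ and $\kappa_q=2(q\theta^2/e)^\theta$.
\item Constants hidden in $O(\cdot)$ and $\Theta(\cdot)$ depend only on $q$.
\end{itemize}

\subsection*{Learning-Augmented Setting}

A \emph{predictor} is a map $\Pi:V\to[k]$. We write $P_i=\Pi^{-1}(i)$ and $m_i=|P_i|$. A \emph{reference clustering} is a partition $P_1^*,\dots,P_k^*$ of $V$ with centers $c_1^*,\dots,c_k^*\in V$, unknown to the algorithm. Its cost is $\cost^*=\sum_i\sum_{x\in P_i^*}d(x,c_i^*)^q$. The predictor has \emph{label error rate} at most $\alpha$ if
\begin{equation}\label{eq:promise}
|P_i\cap P_i^*|\ge(1-\alpha)\max(|P_i|,|P_i^*|)\qquad\text{for all }i\in[k].
\end{equation}
If $P_i$ is empty then so is $P_i^*$, and we discard the label $i$.

The ratios in the introduction refer to an optimal reference clustering, as in \citet{NCN23} and in the analysis of \citet{FS25}. Our upper bound holds against every reference clustering, and our lower bound holds even for an optimal one. Remark~\ref{rem:approx} gives tight bounds for the variant in which the reference is only $(1+\alpha)$-approximate.

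\section{Learning-Augmented $k$-Clustering Algorithm}\label{sec:alg}

In the following linear program $\LP(\alpha)$, the variable $y_{ic}$ says that $c\in V$ is the center of label $i$, and $z_{xic}$ says that $x$ is assigned to label $i$ with center $c$.
\begin{align}
\text{minimize}\quad &\sum_{x,i,c}z_{xic}\,d(x,c)^q\notag\\
\text{subject to}\quad &\sum_c y_{ic}=1,\qquad \sum_{i,c}z_{xic}=1,\qquad 0\le z_{xic}\le y_{ic},\notag\\
&\sum_{x\in P_i}z_{xic}\ge(1-\alpha)\,m_i\,y_{ic}&&\text{for all }i,c,\label{eq:prec}\\
&\sum_{x\in P_i}z_{xic}\ge(1-\alpha)\sum_{x\in V}z_{xic}&&\text{for all }i,c.\label{eq:rec}
\end{align}
The first line of constraints ranges over all free indices.

\medskip
\noindent Comparison with Prior Work:
The algorithm of \citet{FS25} computes the center of label $i$ from $P_i$ alone. For $q=2$ it uses the cheapest subset of $(1-\alpha)m_i$ points. No analysis of that rule can give our ratio. To see this, take two very distant copies of the following graph, with $m$ large. There are $(1-\alpha)m$ vertices joined to a vertex $a$ with weight $1$ and to a vertex $b$ with weight slightly below $1$. There are also $\alpha m$ leaves joined to $a$ with weight $\alpha^{-1/2}$, and these receive the label of the other copy. The rule selects $b$ in both copies, and its ratio is at least $1+2\sqrt\alpha-O(\alpha)$.

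Our program is the usual $k$-median relaxation \citep{CGTS02} with one center per label, strengthened by the precision and recall constraints \eqref{eq:prec} and \eqref{eq:rec} for each individual center. Randomized rounding with a backup center goes back to \citet{CS03}. Choosing one center from each of $k$ groups with a $1/e$ loss appears in the parameterized algorithms of \citet{CGKLL19}. Bounding the distance between two centers through the points they share is the basic step of \citet{NCN23} and \citet{FS25}. What we add is the strengthened relaxation and an analysis of its rounding that is exact to first order.

For distributions $y_i=(y_{ic})_{c\in V}$, let $\Phi(y)=\E\,\cost(G,\{c_1,\dots,c_k\})$, where the centers $c_i\sim y_i$ are independent.

\begin{algorithm}[H]
\caption{Learning-augmented $k$-clustering by linear programming}
\label{alg:main}
\begin{algorithmic}[1]
\REQUIRE A graph $G$, a predictor $\Pi$, and an exponent $q$
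\FOR{every fraction $\lambda\in[0,1/2)$ with denominator at most $n$}
\STATE If $\LP(\lambda)$ is feasible, find an optimal solution $(y,z)$ and run $\textsc{RoundCenters}(y)$.
\ENDFOR
\STATE \textbf{Return} the cheapest set of centers found.
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[H]
\caption{\textsc{RoundCenters}}
\begin{algorithmic}[1]
\REQUIRE Distributions $y_1,\dots,y_k$ on $V$
\FOR{$i=1$ to $k$}
\STATE Replace $y_i$ by the point mass at a vertex $\hat c_i$, chosen to minimize the resulting $\Phi(y)$.
\ENDFOR
\STATE \textbf{Return} $\{\hat c_1,\dots,\hat c_k\}$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:main}
Let $q\ge1$ be an integer, and let $\Pi$ have label error rate at most $\alpha<1/2$. Algorithm~\ref{alg:main} runs in deterministic polynomial time, and its output $\widehat C$ satisfies the following.
\begin{enumerate}
\item[(a)] $\cost(G,\widehat C)\le\Bigl(1+2\bigl(\frac{\alpha}{1-2\alpha}\bigr)^{1/q}\Bigr)^q\cost^*$.
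\item[(b)] If $q\ge2$ and $\alpha<1/9$, then with $\sigma=\bigl(\frac{\alpha}{1-9\alpha}\bigr)^{1/q}$,
\[
\cost(G,\widehat C)\le\Bigl(1+\kappa_q\sigma+\bigl[(1+4\sigma)^q-(1+2\sigma)^q-2q\sigma\bigr]\Bigr)\cost^*.
\]
\end{enumerate}
In particular, for every $q\ge1$ the ratio is $1+\kappa_q\alpha^{1/q}+O(\alpha^{2/q})$ as $\alpha\to0$.
\end{theorem}

The term in square brackets is $O(\sigma^2)$, and it equals $12\sigma^2$ for $q=2$. For $q=2$, part (a) alone gives a ratio of at most $1+7\sqrt\alpha$ throughout the range $\alpha<1/8$.

\subsection{Proof of Theorem~\ref{thm:main}}

Both bounds increase with $\alpha$, so we may assume that $\alpha$ is the least number satisfying \eqref{eq:promise}. This is one of the fractions tried by the algorithm. We first reduce the theorem to a statement about random centers.

\begin{lemma}\label{lem:lp}
The program $\LP(\alpha)$ is feasible and has value at most $\cost^*$. Moreover, \textsc{RoundCenters}$(y)$ runs in polynomial time and returns centers of cost at most $\Phi(y)$.
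\end{lemma}
\begin{proof}
Set $y_{ic}=\one[c=c_i^*]$ and $z_{xic}=\one[c=c_i^*,\,x\in P_i^*]$. This solution has cost $\cost^*$, and \eqref{eq:promise} gives \eqref{eq:prec} and \eqref{eq:rec}.

For independent centers, the probability that all of them are at distance at least $t$ from $x$ is $\prod_i\sum_{c:\,d(x,c)\ge t}y_{ic}$. Only $n$ values of $t$ matter for each $x$, so $\Phi$ can be evaluated in polynomial time. Since $\Phi$ is linear in each $y_i$, no replacement increases it.
\end{proof}

Let $(y,z)$ be the solution found for $\LP(\alpha)$. Put $L_x=\sum_{i,c}z_{xic}d(x,c)^q$ and $L=\sum_xL_x\le\cost^*$. Call $c$ a \emph{candidate} of label $i$ if $y_{ic}>0$, and in that case let $\zeta_i(x,c)=z_{xic}/y_{ic}\in[0,1]$. With $\beta=\alpha/(1-\alpha)$, constraints \eqref{eq:prec} and \eqref{eq:rec} say that every candidate satisfies
\begin{equation}\label{eq:budget}
\sum_{x\in P_i}\bigl(1-\zeta_i(x,c)\bigr)\le\alpha m_i,
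\qquad
\sum_{x\notin P_i}\zeta_i(x,c)\le\beta\sum_{x\in P_i}\zeta_i(x,c)\le\beta m_i.
\end{equation}

We analyze the following experiment. Independently for each label $i$, draw $c_i\sim y_i$, and then let label $i$ \emph{claim} each point $x$ with probability $\zeta_i(x,c_i)$. Let $C=\{c_1,\dots,c_k\}$. The event that $c_i=c$ and $i$ claims $x$ has probability $z_{xic}$. Define
\[
w_{xi}=\Pr[i\text{ claims }x],\qquad u_x=1-w_{x\Pi(x)}=\sum_{j\ne\Pi(x)}w_{xj}.
\]
Averaging the first inequality of \eqref{eq:budget} over $c\sim y_i$ gives
\begin{equation}\label{eq:usum}
\sum_{x\in P_i}u_x\le\alpha m_i.
\end{equation}

The next lemma proves part (a).

\begin{lemma}\label{lem:crude}
$\Phi(y)\le\bigl(1+2(\frac{\alpha}{1-2\alpha})^{1/q}\bigr)^qL$.
\end{lemma}
\begin{proof}
For each $x$ define a random pair $(J_x,\gamma_x)$. If $i=\Pi(x)$ claims $x$, the pair is $(i,c_i)$. Otherwise, using fresh randomness, it is $(j,c)$ with probability $z_{xjc}/u_x$, for $j\ne i$. Thus each pair $(j,c)$ occurs with probability $z_{xjc}$, and for $j\ne i$ this event is independent of $c_j$. Since $d(x,C)\le d(x,\gamma_x)+d(\gamma_x,c_{J_x})$, Minkowski's inequality gives
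\[
\Phi(y)^{1/q}\le L^{1/q}+T^{1/q},\qquad
T=\sum_j\sum_{x\notin P_j}\sum_c z_{xjc}\,\E\,d(c,c_j)^q.
\]

Fix a label $j$. Write $N(c)=\sum_{x\in P_j}\zeta_j(x,c)$ and $K(c)=\sum_{x\in P_j}\zeta_j(x,c)d(x,c)^q$, and let $c,c'\sim y_j$ be independent. By \eqref{eq:budget} and symmetry, the contribution of $j$ to $T$ is at most
\begin{equation}\label{eq:contrib}
\beta\,\E\bigl[N(c)\,d(c,c')^q\bigr]=\beta\,\E\Bigl[\tfrac{N(c)+N(c')}{2}\,d(c,c')^q\Bigr].
\end{equation}
Multiply the inequality $d(c,c')^q\le2^{q-1}(d(x,c)^q+d(x,c')^q)$ by $\min(\zeta_j(x,c),\zeta_j(x,c'))$, which is at least $\zeta_j(x,c)+\zeta_j(x,c')-1$, and sum over $x\in P_j$. This gives
\[
\bigl(N(c)+N(c')-m_j\bigr)\,d(c,c')^q\le2^{q-1}\bigl(K(c)+K(c')\bigr).
\]
Since $N(c),N(c')\ge(1-\alpha)m_j$, the first factor is at least $\frac{1-2\alpha}{1-\alpha}\cdot\frac{N(c)+N(c')}2$. Hence \eqref{eq:contrib} is at most $2^q\frac{\alpha}{1-2\alpha}\E K(c)$. As $\E K(c)\le\sum_{x\in P_j}L_x$, summing over $j$ gives $T\le2^q\frac{\alpha}{1-2\alpha}L$.
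\end{proof}

For the rest of this section, assume $q\ge2$ and $\alpha<1/9$. Two refinements lead to the optimal constant. A point should use any label that claims it. Also, the points that suffer most from rounding should be left out when we bound distances between candidates, so that their cost is not charged twice. For the second purpose, let
\[
\psi_x=\frac{u_x}{\theta}\,e^{1-u_x/\theta}.
\]
Since $se^{1-s}\le1$ for all $s$, and $\theta\ge1/2$, we have
\begin{equation}\label{eq:psi}
0\le\psi_x\le1,\qquad \psi_x\le6u_x,\qquad u_x^\theta e^{-u_x}=(\theta/e)^\theta\,\psi_x^\theta.
\end{equation}
Define the \emph{radius} $r_i(c)$ of a candidate $c$ of label $i$, and its mean $\rho_i$, by
\[
r_i(c)^q=\frac1{(1-8\alpha)m_i}\sum_{x\in P_i}(1-\psi_x)\,\zeta_i(x,c)\,d(x,c)^q,
\qquad \rho_i^q=\E\,r_i(c_i)^q.
\]
For $x\in P_i$, define $B_x,H_x\ge0$ by
\begin{align*}
B_x^q&=2^{q-1}\sum_{j\ne i}\E\bigl[(r_j(c_j)^q+\rho_j^q)\,\one[j\text{ claims }x]\bigr],\\
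H_x^q&=2^{q-1}\,\E\bigl[(r_i(c_i)^q+\rho_i^q)\,\one[i\text{ does not claim }x]\bigr].
\end{align*}
These quantities will pay for the detours of $x$. Finally, let $M=\sum_x\psi_xL_x\in[0,L]$.

\begin{lemma}\label{lem:radii}
Any two candidates $c,c'$ of label $i$ satisfy $d(c,c')\le r_i(c)+r_i(c')$. Moreover, each of $\sum_xB_x^q$ and $\sum_xH_x^q$ is at most $(2\sigma)^q(L-M)$.
\end{lemma}
\begin{proof}
For $x\in P_i$, let $\nu_x=(1-\psi_x)\min(\zeta_i(x,c),\zeta_i(x,c'))$. Then
\[
\nu_x\ge1-\psi_x-(1-\zeta_i(x,c))-(1-\zeta_i(x,c')).
\]
By \eqref{eq:budget}, \eqref{eq:usum} and \eqref{eq:psi}, we get $\sum_{x\in P_i}\nu_x\ge(1-8\alpha)m_i$. The triangle inequality and Minkowski's inequality now give
\[
\bigl((1-8\alpha)m_i\bigr)^{1/q}d(c,c')\le\Bigl(\sum_{x\in P_i}\nu_xd(x,c)^q\Bigr)^{1/q}+\Bigl(\sum_{x\in P_i}\nu_xd(x,c')^q\Bigr)^{1/q},
\]
which implies the first assertion.

Condition on $c_i$. By \eqref{eq:budget}, the expected number of points outside $P_i$ that $i$ claims is at most $\beta m_i$. So is the expected number of points of $P_i$ that $i$ does not claim. Each of the two sums is therefore at most
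\[
2^q\beta\sum_im_i\rho_i^q\le\frac{2^q\alpha}{(1-\alpha)(1-8\alpha)}\sum_x(1-\psi_x)L_x\le(2\sigma)^q(L-M).\qedhere
\]
\end{proof}

Conditioning on the event that a label does not claim $x$ can increase the radius of its center. The following inequality shows that the probability of this event compensates for the increase.

\begin{lemma}\label{lem:elem}
Let $0\le w<1$ and $s,t\ge0$, and define $g\ge0$ by $g^q=2^{q-1}\bigl((1+w)s^q+(1-w)t^q\bigr)$. Then
\[
(1-w)(s+t)\le e^{-w}g,\qquad\text{and}\qquad(1-w)(s+t)^h\le g^h\quad\text{for }1\le h\le q.
\]
\end{lemma}
\begin{proof}
As $q\ge2$, the power mean inequality gives $\frac{1+w}2s^2+\frac{1-w}2t^2\le(g/2)^2$. By Cauchy--Schwarz,
\[
(s+t)^2\le\Bigl(\frac2{1+w}+\frac2{1-w}\Bigr)\frac{g^2}4=\frac{g^2}{1-w^2}.
\]
Thus $(1-w)(s+t)\le g\sqrt{\frac{1-w}{1+w}}\le e^{-w}g$, because $\ln\frac{1+w}{1-w}\ge2w$.

Next, $(1-w)(s+t)^q\le2^{q-1}(1-w)(s^q+t^q)\le g^q$. Raise this to the power $h/q$ and use $1-w\le(1-w)^{h/q}$.
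\end{proof}

We can now bound the expected cost of one point. The lower-order terms are collected in
\[
Q(X,Y,Z)=(X+Y+Z)^q-(X+Y)^q-qX^{q-1}Z,
\]
a homogeneous polynomial of degree $q$ with nonnegative coefficients.

\begin{lemma}\label{lem:point}
For every $x\in V$,
\[
\E\,d(x,C)^q\le L_x+q\,e^{-u_x}(u_xL_x)^\theta B_x+Q(L_x^{1/q},H_x,B_x).
\]
\end{lemma}
\begin{proof}
Write $i=\Pi(x)$, $w_j=w_{xj}$, $u=u_x$ and $p=w_i=1-u$. If some $w_j=1$, then $\E\,d(x,c_j)^q=L_x$ and we are done. So assume that all $w_j<1$; in particular, $u>0$. For each label $j$ with $w_j>0$, define nonnegative numbers by
\begin{align*}
a_j^q&=\E[d(x,c_j)^q\mid j\text{ claims }x],& b_j^q&=\E[d(x,c_j)^q\mid j\text{ does not claim }x],\\
s_j^q&=\E[r_j(c_j)^q\mid j\text{ claims }x],& t_j^q&=\E[r_j(c_j)^q\mid j\text{ does not claim }x].
\end{align*}
If $p=0$, set $a_i=0$. Note that $\rho_j^q=w_js_j^q+(1-w_j)t_j^q$. Draw $c'$ from the law of $c_j$ given a claim, and independently draw $c$ from its law given no claim. By Lemma~\ref{lem:radii}, $d(x,c)\le d(x,c')+r_j(c')+r_j(c)$. Minkowski's inequality yields
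\begin{equation}\label{eq:backup}
b_j\le a_j+s_j+t_j.
\end{equation}
Let $J=\{j\ne i:w_j>0\}$ and $A=(\sum_{j\in J}w_ja_j^q)^{1/q}$. Then $\sum_{j\in J}w_j=u$ and $L_x=pa_i^q+A^q$.

Our first step is to show that we may assume
\begin{equation}\label{eq:A}
A\le(uL_x)^{1/q}+H_x.
\end{equation}
If $p=0$, this holds because $A^q=L_x$ and $u=1$. Suppose $p>0$, and let $\bar a=A/u^{1/q}$. If $b_i\le\bar a$, then $\E\,d(x,c_i)^q=pa_i^q+ub_i^q\le L_x$, and the lemma holds. Otherwise, \eqref{eq:backup} and Jensen's inequality give
\[
\bar a\le u\bar a+pb_i\le u\bar a+pa_i+p(s_i+t_i)\le L_x^{1/q}+p(s_i+t_i).
\]
Multiplying by $u^{1/q}$ gives \eqref{eq:A}, since
\[
up^q(s_i+t_i)^q\le2^{q-1}u(ps_i^q+t_i^q)\le2^{q-1}u(\rho_i^q+t_i^q)=H_x^q.
\]

Our second step is to assign $x$ to a center. Order $J$ by nondecreasing $a_j$. If $i$ claims $x$, use $c_i$. Otherwise use the center of the first label in $J$ that claims $x$. If there is none, pick $j\in J$ with probability $w_j/u$ and use $c_j$. Let $F_j$ be the product of $1-w_l$ over the labels $l\in J$ that precede $j$, and let $F=\prod_{l\in J}(1-w_l)$. The labels are independent, so
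\[
\E\,d(x,C)^q\le pa_i^q+u\sum_{j\in J}w_jF_ja_j^q+F\sum_{j\in J}w_jb_j^q.
\]
Along the order, $F_j$ is nonincreasing and $a_j$ is nondecreasing. Also, $\sum_{j\in J}w_jF_j=1-F$. By Chebyshev's sum inequality with weights $w_j$, the middle term is at most $(1-F)A^q$. Using \eqref{eq:backup}, we obtain
\begin{equation}\label{eq:loss}
\E\,d(x,C)^q-L_x\le F\sum_{j\in J}w_j(b_j^q-a_j^q)\le\sum_{h=1}^q\binom qh\sum_{j\in J}w_j\,a_j^{q-h}\,F\cdot(s_j+t_j)^h.
\end{equation}

Our last step is to estimate this sum. Let
\[
g_j^q=2^{q-1}(s_j^q+\rho_j^q)=2^{q-1}\bigl((1+w_j)s_j^q+(1-w_j)t_j^q\bigr),
\]
so that $\sum_{j\in J}w_jg_j^q=B_x^q$. We have $F\le(1-w_j)e^{-(u-w_j)}$. Lemma~\ref{lem:elem} therefore gives $F\cdot(s_j+t_j)\le e^{-u}g_j$ and $F\cdot(s_j+t_j)^h\le g_j^h$. By H\"older's inequality, $\sum_{j\in J}w_ja_j^{q-h}g_j^h\le A^{q-h}B_x^h$. Put $X=(uL_x)^{1/q}$. By \eqref{eq:A}, the right side of \eqref{eq:loss} is at most
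\[
qe^{-u}(X+H_x)^{q-1}B_x+\sum_{h=2}^q\binom qh(X+H_x)^{q-h}B_x^h
\le qe^{-u}X^{q-1}B_x+Q(X,H_x,B_x).
\]
The lemma follows, since $X^{q-1}=(uL_x)^\theta$ and $X\le L_x^{1/q}$.
\end{proof}

To prove part (b), we sum Lemma~\ref{lem:point} over $x$. By \eqref{eq:psi}, H\"older's inequality and Lemma~\ref{lem:radii},
\[
\sum_xqe^{-u_x}(u_xL_x)^\theta B_x=q(\theta/e)^\theta\sum_x(\psi_xL_x)^\theta B_x\le2q\sigma(\theta/e)^\theta M^\theta(L-M)^{1/q}.
\]
The right side is largest at $M=\theta L$, where it equals $2(q\theta^2/e)^\theta\sigma L=\kappa_q\sigma L$. Applying H\"older's inequality to each monomial of $Q$, and then Lemma~\ref{lem:radii}, gives
\[
\sum_xQ(L_x^{1/q},H_x,B_x)\le Q\bigl(L^{1/q},2\sigma L^{1/q},2\sigma L^{1/q}\bigr)=\bigl[(1+4\sigma)^q-(1+2\sigma)^q-2q\sigma\bigr]L.
\]
Together with Lemma~\ref{lem:lp}, these bounds prove (b). The last assertion of the theorem follows from (a) for $q=1$ and from (b) for $q\ge2$. \qed

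\section{Approximation Lower Bound}\label{sec:hard}

In this section, we show that the constant $\kappa_q$ is optimal. The reduction uses the partition systems of \citet{Feige98}, and converts uncovered elements into longer distances as in \citet{GK99}. We add three ingredients. The partitions are biased toward the predicted label. The elements are placed far from the centers. A heavy core in each cluster keeps the error rate low and makes other choices of centers unprofitable. This last point needs an argument, because every vertex may serve as a center, which can make clustering easier \citep{AL24}.

An instance of \emph{Label Cover} consists of a biregular bipartite graph with sides $U$ and $W$, alphabets $\Sigma$ and $\Gamma$, and a map $\pi_{vw}:\Sigma\to\Gamma$ for each edge $vw$. Assignments $\ell:U\to\Sigma$ and $\ell':W\to\Gamma$ satisfy the edge $vw$ if $\pi_{vw}(\ell(v))=\ell'(w)$. We use the following standard result \citep{ALMSS98,Raz98,Feige98}: for every $\delta>0$ there are alphabets of constant size for which it is NP-hard to distinguish between
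\begin{itemize}
\item \emph{yes-instances}, where some assignments satisfy every edge, and
\item \emph{no-instances}, where no assignments satisfy more than a $\delta$ fraction of the edges.
\end{itemize}

Fix rationals $0<\alpha<u<1$ and integers $t,R\ge1$. Put
\[
\mu=\alpha/u,\qquad\Delta=(R+2)^q-R^q,\qquad\Lambda=1-\mu+\mu R^q,
\]
and assume that
\begin{equation}\label{eq:cond}
(t=1\ \text{ or }\ R\ge2)\qquad\text{and}\qquad 2(t+1)\alpha\Delta\le1-\mu.
\end{equation}

Given a Label Cover instance, let $k=|U|$. A random \emph{test} $\tau=(w,v_0,\dots,v_t,f)$ is drawn as follows. Choose $w\in W$ uniformly, and choose independent uniform neighbors $v_0,\dots,v_t$ of $w$. Independently, choose $f:\Gamma\to\{0,\dots,t\}$ with independent values, each equal to $0$ with probability $1-u$ and to any given $j\ge1$ with probability $u/t$. By biregularity, each $v_j$ is uniform on $U$. A pair $(v,a)\in U\times\Sigma$ \emph{covers} $\tau$ if, for some $j$, we have $v=v_j$ and $f(\pi_{vw}(a))=j$.

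There are polynomially many tests, and their probabilities have a polynomially bounded common denominator. Hence we can choose a polynomially bounded integer $m$ for which $(1-\mu)m$ and all the numbers $\mu km\Pr[\tau]$ are integers. We also require $m\ge m_0k$, where $m_0$ is a sufficiently large constant depending on the fixed parameters and on $\delta$. The graph $G$ has three kinds of vertices:
\begin{itemize}
\item The \emph{choice vertices} are the pairs $(v,a)\in U\times\Sigma$.
\item Each $v\in U$ has $(1-\mu)m$ \emph{core vertices}. They are joined with weight $1$ to $(v,a)$ for every $a\in\Sigma$.
\item Each test $\tau$ has $\mu km\Pr[\tau]$ copies, called \emph{test vertices}. They are joined with weight $R$ to the choice vertices that cover $\tau$, and with weight $R+2$ to all other choice vertices.
\end{itemize}
The graph is connected and bipartite, with the choice vertices on one side. We identify $[k]$ with $U$. The predictor gives label $v$ to the choice and core vertices of $v$, and to the test vertices with $v_0=v$. Thus $|P_v|=m+|\Sigma|$. For $\ell:U\to\Sigma$, let $C_\ell=\{(v,\ell(v)):v\in U\}$.

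\begin{lemma}[Completeness]\label{lem:yes}
For a yes-instance, $\OPT=km\Lambda+k(|\Sigma|-1)2^q$, and the predictor has label error rate at most $\alpha$ with respect to an optimal clustering.
\end{lemma}
\begin{proof}
Let $\ell,\ell'$ satisfy every edge, and let $c_v^*=(v,\ell(v))$. Put the choice and core vertices of $v$ into $P_v^*$. For a test $\tau$, let $j=f(\ell'(w))$. Then $c_{v_j}^*$ covers $\tau$, and we put the copies of $\tau$ into $P_{v_j}^*$. Core vertices pay $1$, test vertices pay $R^q$, and unused choice vertices pay $2^q$. The total is the stated value.

The index $j$ is independent of $(w,v_0,\dots,v_t)$ and is nonzero with probability $u$. Hence $v_j$ is uniform on $U$, so $|P_v^*|=m+|\Sigma|=|P_v|$. Also, $|P_v\setminus P_v^*|\le u\mu m=\alpha m$. This proves \eqref{eq:promise}.

It remains to check optimality. If a set of at most $k$ centers contains a choice vertex of every $v$, then it contains nothing else, and the three payments above are lower bounds. If it contains no choice vertex of some $v$, then each core vertex of $v$ that is not a center pays at least $2^q\ge2$. The cost is then at least $km\Lambda+(1-\mu)m-k(R+2)^q$, which exceeds the stated value when $m_0$ is large.
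\end{proof}

\begin{lemma}[Soundness]\label{lem:no}
For a no-instance, every set $C$ of at most $k$ vertices satisfies
\[
\cost(G,C)\ge km\Bigl(\Lambda+(1-t^2\delta)\,\alpha\Delta\,(1-u/t)^t\Bigr)-k(R+2)^q.
\]
\end{lemma}
\begin{proof}
Let $U_0$ be the set of $v\in U$ that have no choice vertex in $C$. For $v\notin U_0$ choose $\ell(v)$ with $(v,\ell(v))\in C$, and define $\ell$ arbitrarily on $U_0$. Then $|C\setminus C_\ell|\le|U_0|$. Call a test, and its copies, \emph{missed} if no vertex of $C_\ell$ covers it. Give each core vertex the \emph{nominal cost} $1$, each missed test vertex the nominal cost $(R+2)^q$, and every other test vertex the nominal cost $R^q$.

We first bound the total nominal cost. For a random test, let $b_j=\pi_{v_jw}(\ell(v_j))$. Given $w$, these symbols are independent and identically distributed. So for $j\ne j'$,
\[
\Pr[b_j=b_{j'}]\le\E_w\max_{b\in\Gamma}\Pr[b_0=b\mid w]\le\delta,
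\]
because the middle expression is the fraction of edges satisfied by $\ell$ and the best $\ell'$. Thus $b_0,\dots,b_t$ are distinct with probability at least $1-\binom{t+1}2\delta\ge1-t^2\delta$. The test is missed exactly when $f(b_j)\ne j$ for all $j$. For distinct symbols this has probability $u(1-u/t)^t$. Since $\mu u=\alpha$, the total nominal cost is at least $km\bigl(\Lambda+(1-t^2\delta)\alpha\Delta(1-u/t)^t\bigr)$.

We now compare true and nominal costs for the core and test vertices outside $C$. A core vertex pays at least its nominal cost, and it pays at least $1$ more if it belongs to some $v\in U_0$. A test vertex pays at least $R^q$. So a test vertex $x$ can pay less than its nominal cost only if it is missed and $d(x,c)<R+2$ for some $c\in C$. It then saves at most $\Delta$.

In this case, a shortest path from $x$ to $c$ starts with an edge of weight $R$ to a choice vertex $(v,a)$ that covers $x$. It has at most one further edge, of weight $1$. There are three possibilities:
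\begin{itemize}
\item $c=(v,a)$;
\item $c$ is a core vertex of $v$;
\item $R=1$, hence $t=1$, and $c$ is a test vertex covered by $(v,a)$.
\end{itemize}
Since $x$ is missed, $c\notin C_\ell$ in each case. Also, $c$ leaves at most two possibilities for $v$, and $v$ occurs among the vertices $v_0,\dots,v_t$ of $x$.

A fixed $v$ occurs in a random test with probability at most $(t+1)/k$. Given $(w,v_0,\dots,v_t)$, the test is missed with probability at most $\Pr[f(b_0)\ne0]=u$. So $v$ occurs in at most $(t+1)\alpha m$ missed test vertices. By \eqref{eq:cond}, the total saving is at most
\[
|U_0|\cdot2(t+1)\alpha m\cdot\Delta\le|U_0|(1-\mu)m.
\]
This is offset by the extra unit paid by each core vertex of $U_0$. Finally, at most $k$ core or test vertices lie in $C$ and pay nothing, and we have charged each of them at most $(R+2)^q$.
\end{proof}

The two lemmas give a gap between yes-instances and no-instances. Choosing the parameters to maximize it yields the following result.

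\begin{theorem}\label{thm:hard}
Assume $\mathrm P\ne\mathrm{NP}$. For every integer $q\ge1$ there are constants $\alpha_q,K_q>0$ with the following property. For every fixed $\alpha\in(0,\alpha_q]$, no polynomial-time algorithm approximates graph $k$-clustering within a factor of
\[
1+\kappa_q\alpha^{1/q}-K_q\alpha^{2/q},
\]
even when it is given all labels of a predictor with error rate at most $\alpha$ with respect to an optimal clustering. For $q=1$ and $0<\alpha\le1/16$, the same holds for every constant factor below $1+2\alpha(1-2\alpha)$.
\end{theorem}
\begin{proof}
Suppose that the parameters satisfy \eqref{eq:cond}, and that some algorithm achieves a constant ratio
\begin{equation}\label{eq:gap}
\varrho<1+\frac{\alpha\Delta(1-u/t)^t}{\Lambda}.
\end{equation}
Run it on $G$ and $\Pi$, stopping at its polynomial time bound. On a yes-instance the predictor satisfies the promise by Lemma~\ref{lem:yes}, so the output has cost at most $\varrho\,km(\Lambda+|\Sigma|2^q/m)$. Take $\delta$ small enough, and then $m_0$ large enough. By Lemma~\ref{lem:no}, a no-instance has no solution that cheap, whether or not the promise holds. Checking the output therefore decides Label Cover, a contradiction.

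It remains to choose the parameters. We may assume that $\alpha$ is rational: the claimed bounds are continuous in $\alpha$, and an algorithm for error rate $\alpha$ also works for smaller rates.

For $q=1$, take $t=R=1$ and $u=2\alpha$. Then $\mu=1/2$, $\Delta=2$ and $\Lambda=1$. Condition \eqref{eq:cond} becomes $\alpha\le1/16$, and the right side of \eqref{eq:gap} is $1+2\alpha(1-2\alpha)$.

For $q\ge2$ and small $\alpha$, take
\[
u=\theta,\qquad R=\Bigl\lceil\bigl((q-1)/\mu\bigr)^{1/q}\Bigr\rceil,\qquad t=\Bigl\lfloor\frac{1-\mu}{2\alpha\Delta}\Bigr\rfloor-1.
\]
Here $(q-1)/\mu=q\theta^2/\alpha$, so $R=\Theta(\alpha^{-1/q})$. Since $\Delta=2qR^{q-1}(1+O(1/R))$,
\[
\Lambda=q\bigl(1\pm O(\alpha^{1/q})\bigr),\qquad
\alpha\Delta=2q(q\theta^2)^\theta\alpha^{1/q}\bigl(1+O(\alpha^{1/q})\bigr).
\]
Thus $t=\Theta(\alpha^{-1/q})$, condition \eqref{eq:cond} holds, and $(1-\theta/t)^t=e^{-\theta}(1-O(\alpha^{1/q}))$. The right side of \eqref{eq:gap} is at least
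\[
1+2(q\theta^2/e)^\theta\alpha^{1/q}\bigl(1-O(\alpha^{1/q})\bigr)=1+\kappa_q\alpha^{1/q}-O(\alpha^{2/q}).\qedhere
\]
\end{proof}

\begin{remark}\label{rem:approx}
The definitions in \citet{EFSWZ22} and \citet{FS25} allow a reference clustering with $\cost^*\le(1+\alpha)\OPT$. Ratios measured against $\OPT$ are then multiplied by $1+\alpha$. For $q\ge2$ this is absorbed by the term $O(\alpha^{2/q})$, so our bounds still match.

For $q=1$ the upper bound becomes $1+3\alpha+O(\alpha^2)$, and this is also tight to first order. Use the construction above with $3\alpha/2$ in place of $\alpha$, and triple $m$. In Lemma~\ref{lem:yes}, move one third of the copies of every test with $j\ne0$ back to $P_{v_0}^*$. Cluster sizes do not change, the error rate falls to at most $\alpha$, and the cost grows by at most $\alpha km\le\alpha\OPT$. Hence every factor below $1+3\alpha(1-3\alpha)$ is NP-hard in this variant, for $\alpha\le1/24$.
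\end{remark}

\begin{thebibliography}{99}

\bibitem[Anand and Lee(2024)]{AL24}
A.~Anand and E.~Lee. Separating $k$-median from the supplier version. arXiv:2401.13819, 2024.

\bibitem[Arora et~al.(1998)]{ALMSS98}
S.~Arora, C.~Lund, R.~Motwani, M.~Sudan, and M.~Szegedy. Proof verification and the hardness of approximation problems. \emph{Journal of the ACM}, 45(3), 1998.

\bibitem[Charikar et~al.(2002)]{CGTS02}
M.~Charikar, S.~Guha, \'E.~Tardos, and D.~B. Shmoys. A constant-factor approximation algorithm for the $k$-median problem. \emph{Journal of Computer and System Sciences}, 65(1), 2002.

\bibitem[Cheng et~al.(2026)]{CSMD26}
K.~Cheng, S.~Song, G.~Mo, and H.~Ding. Sample-and-search: An effective algorithm for learning-augmented $k$-median clustering in high dimensions. arXiv:2603.10721, 2026.

\bibitem[Chudak and Shmoys(2003)]{CS03}
F.~A. Chudak and D.~B. Shmoys. Improved approximation algorithms for the uncapacitated facility location problem. \emph{SIAM Journal on Computing}, 33(1), 2003.

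\bibitem[Cohen-Addad et~al.(2019)]{CGKLL19}
V.~Cohen-Addad, A.~Gupta, A.~Kumar, E.~Lee, and J.~Li. Tight FPT approximations for $k$-median and $k$-means. In \emph{ICALP}, 2019.

\bibitem[Cohen-Addad et~al.(2025)]{CGLSS25}
V.~Cohen-Addad, F.~Grandoni, E.~Lee, C.~Schwiegelshohn, and O.~Svensson. A $(2+\varepsilon)$-approximation algorithm for metric $k$-median. In \emph{STOC}, 2025.

\bibitem[Ergun et~al.(2022)]{EFSWZ22}
J.~C. Ergun, Z.~Feng, S.~Silwal, D.~P. Woodruff, and S.~Zhou. Learning-augmented $k$-means clustering. In \emph{ICLR}, 2022.

\bibitem[Fan and Shin(2025)]{FS25}
C.~Fan and K.~Shin. Learning augmented graph $k$-clustering. In \emph{COLT}, PMLR 291, pages 1919--1934, 2025. arXiv:2506.13533.

\bibitem[Feige(1998)]{Feige98}
U.~Feige. A threshold of $\ln n$ for approximating set cover. \emph{Journal of the ACM}, 45(4), 1998.

\bibitem[Gamlath et~al.(2022)]{GLNS22}
B.~Gamlath, S.~Lattanzi, A.~Norouzi-Fard, and O.~Svensson. Approximate cluster recovery from noisy labels. In \emph{COLT}, pages 1463--1509, 2022.

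\bibitem[Guha and Khuller(1999)]{GK99}
S.~Guha and S.~Khuller. Greedy strikes back: Improved facility location algorithms. \emph{Journal of Algorithms}, 31(1):228--248, 1999.

\bibitem[Huang et~al.(2025)]{HFHZXW25}
J.~Huang, Q.~Feng, Z.~Huang, Z.~Zhang, J.~Xu, and J.~Wang. New algorithms for the learning-augmented $k$-means problem. In \emph{ICLR}, 2025.

\bibitem[Jain et~al.(2002)]{JMS02}
K.~Jain, M.~Mahdian, and A.~Saberi. A new greedy approach for facility location problems. In \emph{STOC}, 2002.

\bibitem[Nguyen et~al.(2023)]{NCN23}
T.~Nguyen, A.~Chaturvedi, and H.~L. Nguyen. Improved learning-augmented algorithms for $k$-means and $k$-medians clustering. In \emph{ICLR}, 2023.

\bibitem[OpenAI(2026)]{OpenAI26}
OpenAI. The approximation threshold for metric $k$-median. Preprint, \texttt{github.com/openai/math}, September 2026.

\bibitem[Raz(1998)]{Raz98}
R.~Raz. A parallel repetition theorem. \emph{SIAM Journal on Computing}, 27(3), 1998.

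\end{thebibliography}

\end{document}
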